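# On the Universal Consistency of the Weighted Bootstrap for $L_p$ Norms of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a kernel density estimator on $\mathbb R^d$ with a nonnegative, compactly supported, mildly regular kernel and a nonrandom bandwidth satisfying $h\to0$ and $nh^d\to\infty$. Consider the $L_p$ norm of $f_n-Ef_n$ with respect to the sampling distribution or its kernel smoothing. We ask when the law of this norm can be estimated consistently for every nonatomic sampling distribution. For $1\le p<2$, the weighted bootstrap with i.i.d. weights having all moments achieves this if and only if $\liminf n^ph^{d(p+1)}>0$. For every $p\ge1$ that is not an even integer, some method achieves it if and only if $\liminf n^ph^{d(p+1)}\log n>0$, and a shifted weighted bootstrap is then such a method. If the norm is taken with respect to Lebesgue measure and $p<2$, no method achieves it at any of these bandwidths.

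**Keywords** Kernel, Density, Weighted bootstrap, Universal consistency, Polynomial approximation.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a distribution $F$ on $\mathbb R^d$, and let

$$f_n(x)=(nh^d)^{-1}\sum_{i=1}^nK((x-X_i)/h).$$

Throughout, $1\le p<\infty$ is fixed and $h=h_n$ is a nonrandom sequence such that

$$h\to0,\qquad nh^d\to\infty. \tag{1}$$

Central limit theorems for $L_p$ distances between $f_n$ and a smooth density go back to Bickel and Rosenblatt (1973), Csörgő and Horváth (1988) and Horváth (1991). Mojirsheibani (2007) applied Efron's bootstrap to these distances. Liu and Mojirsheibani (2015) introduced a weighted bootstrap statistic in which the integrating measure is itself estimated from the data. They proved that it is unconditionally asymptotically normal when $d=1$, $nh^3/\log\log n\to\infty$ and $nh^4\to0$, under boundedness, smoothness and tail conditions on the density.

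Mojirsheibani and Pouliot (2016) treat two samples, and Zamini (2017) treats length-biased data. Lee et al. (2018) prove uniform validity of the bootstrap for one-sided $L_p$ functionals over classes defined by regularity conditions. Giessing and Fan (2020) bootstrap $\ell_p$ norms of high-dimensional sums, with bounds that involve the ratio of the largest to the smallest coordinate variance.

The best known result that needs no condition on the density is Mason's central limit theorem for $\int|f_n-Ef_n|\,dx$; see Giné et al. (2003) and Zaitsev (2014). It holds for $d=1$ and $nh^2\to\infty$, but its centering constant is an unknown expectation.

The statistic of Liu and Mojirsheibani gives little weight to regions where observations are scarce. This suggests asking whether it works for every $F$ and, when it does not, whether anything else does. We study these questions for the centered error $f_n-Ef_n$, which is what the bootstrap imitates and which is defined even if $F$ has no density. The smoothing bias is not considered.

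Under the conditions on the kernel and the weights stated in Section 2, the answers are as follows.

- For $p<2$, the weighted bootstrap is conditionally consistent at every nonatomic $F$ exactly when $\liminf n^ph^{d(p+1)}>0$. There need not be a normal limit.
- For $p$ not an even integer, the exact threshold over all methods is $\liminf n^ph^{d(p+1)}\log n>0$. Thus for $p<2$ the bootstrap misses the optimum by one logarithm.
- The integrating measure is essential. For Lebesgue measure and $p<2$, no method works for all densities. In particular, the centering in Mason's theorem cannot be estimated universally to the accuracy that the theorem requires.

We are not aware of earlier results of these kinds.

## 2 Main results

Bootstrap methods with weights other than those of Efron (1979) were developed by Rubin (1981) and Mason and Newton (1992), among others. Liu and Mojirsheibani (2015) base their proof on the strong approximation of Horváth et al. (2000). We use local couplings and Poissonization instead, the latter following Horváth (1991) and Beirlant and Mason (1995). Our assumptions concern only the kernel and the weights.

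**Condition ($\mathcal K$)**

(i) $K$ is a bounded Borel probability density with compact support, it is continuous at $0$, and $K(0)>0$.

(ii) For each $\delta>0$ there is an integer $k$ such that, for every probability measure $P$ on $\mathbb R^d$, the family $\{K(\cdot-y):y\in[0,1]^d\}$ is covered by $k$ balls of radius $\delta$ in $L_1(P)$.

Given (i), part (ii) holds for continuous kernels, for univariate kernels of bounded variation, and for products of the latter.

**Condition ($\mathcal M$)** The variables $\epsilon_1,\epsilon_2,\dots$ are i.i.d., independent of the data, and have variance one and finite moments of all orders.

With $\bar\epsilon=n^{-1}\sum_{i\le n}\epsilon_i$, the weighted bootstrap estimator is

$$f_{nn}^{(w)}(x)=(nh^d)^{-1}\sum_{i=1}^n(1+\epsilon_i-\bar\epsilon)K((x-X_i)/h).$$

Let $F_n$ be the empirical distribution. We consider

$$I_n(p)=\int|f_n-Ef_n|^p\,d\mu,\qquad I_{nn}^{(w)}(p)=\int|f_{nn}^{(w)}-f_n|^p\,d\mu_n$$

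in two cases.

- *Case 1:* $\mu=F$ and $\mu_n=F_n$.
- *Case 2:* $\mu(dx)=Ef_n(x)\,dx$ and $\mu_n(dx)=f_n(x)\,dx$.

In Case 2, $I_{nn}^{(w)}(p)$ is exactly the statistic of Liu and Mojirsheibani. Theorems 1 and 2 hold in both cases.

An *estimator* is a sequence of random distribution functions $\widehat H_n$ computed from $X_1,\dots,X_n$, possibly with independent randomization. It is *consistent at $F$* if

$$\sup_t|\widehat H_n(t)-P\{I_n(p)\le t\}|\to^p0.$$

It is *universally consistent* if this holds at every nonatomic $F$. The weighted bootstrap is the estimator $\widehat H_n(t)=P^*\{I_{nn}^{(w)}(p)\le t\}$, where $P^*$ and $E^*$ refer to the weights, with everything else held fixed.

**Theorem 1** *Assume (1), ($\mathcal K$) and ($\mathcal M$).*

*(i) For $1\le p<2$, the weighted bootstrap is universally consistent if and only if*

$$\liminf_{n\to\infty}n^ph^{d(p+1)}>0. \tag{2}$$

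*(ii) For $p\ge2$, it is universally consistent if $n^2h^{3d}\to\infty$. For $p=2$ this condition is also necessary.*

*When the condition in (i), or the condition for $p=2$, fails, the bootstrap is inconsistent at some bounded density.*

The proof shows that under (1) the bootstrap law always has the right shape, and only its location can be wrong. Cattaneo and Jansson (2019) describe a location error of this type for estimators of $\int f^2$. The next theorem determines when the location can be repaired.

**Theorem 2** *Assume (1), ($\mathcal K$) and ($\mathcal M$).*

*(i) If $p$ is not an even integer, a universally consistent estimator exists if and only if*

$$\liminf_{n\to\infty}n^ph^{d(p+1)}\log n>0. \tag{3}$$

*When (3) fails, every estimator is inconsistent at some density.*

*(ii) If $p$ is an even integer, a universally consistent estimator always exists.*

*Whenever one exists, it can be taken to be $P^*\{I_{nn}^{(w)}(p)+\widehat b_n\le t\}$, where the shift $\widehat b_n$ is computed from the data and an independent randomization.*

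**Theorem 3** *Assume (1) and ($\mathcal K$), and let $1\le p<2$. No estimator of the law of $J_n(p)=\int|f_n-Ef_n|^p\,dx$ is consistent at every density.*

The proofs of Theorems 2 and 3 use polynomial approximation and priors with matching moments. These ideas are due to Lepski et al. (1999) and Cai and Low (2011), and were developed for discrete distributions by Jiao et al. (2015) and Wu and Yang (2016). Combining infinitely many hard problems into one density is a device found in Devroye (1983). A related discrete problem is studied by Cohen et al. (2020), who give data-dependent bounds on the $\ell_1$ risk of the empirical distribution.

## 3 Examples

*The usual bandwidth.* Let $h\asymp n^{-1/(d+4)}$, so that $n^ph^{d(p+1)}\asymp n^{(4p-d)/(d+4)}$. For $p=1$, the weighted bootstrap is universally consistent when $d\le4$, and no estimator is when $d\ge5$. For $p=2$, the weighted bootstrap is universally consistent exactly when $d\le7$, while the shifted bootstrap is universally consistent in every dimension.

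*The logarithmic gap.* Let $d=p=1$. For $h=n^{-1/2}$, the weighted bootstrap is universally consistent. For $h=(n\log n)^{-1/2}$ it is not, but the shifted bootstrap is. For $h=o((n\log n)^{-1/2})$, no estimator is.

*No normal limit.* Let $d=1$ and $f(x)=(1-\gamma)x^{-\gamma}$ on $(0,1)$, where $2/(p+2)<\gamma<1$. In the notation of Section 4, $a_j\le Ch^{1-\gamma}(1+|j|)^{-\gamma}$ and $a_0\ge ch^{1-\gamma}$, so $ET^G\le Cs$. Since $T^G\ge0$, Lemma 3 shows that every limit point of $H_n$ is continuous and has support bounded below. By Lemma 6 and the convergence of types, no affine normalization of $I_n(p)$ is asymptotically normal. Theorem 1 nevertheless applies, for instance whenever $nh^2\to\infty$.

## 4 Proofs

We may assume that $E\epsilon_1=0$. Throughout, $F$ is nonatomic and $n$ is large. The positive constants $c,C$ depend only on $d,p,K$, the law of the weights, and any subscripts shown. We write $Z$ for a standard normal variable, $F\varphi=\int\varphi\,dF$, and $K_x(y)=K((x-y)/h)$. Let $U=0$ in Case 1, and let $U$ be an independent vector with density $K$ in Case 2. Then $\mu$ is the law of $X_1+hU$.

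Extend the sample to an infinite sequence, let $N$ be an independent Poisson$(n)$ variable, and let $W$ be the isonormal Gaussian process on $L_2(F)$. Define

$$S(x)=\sum_{i\le n}K_x(X_i)-nFK_x,\qquad S^P(x)=\sum_{i\le N}K_x(X_i)-nFK_x,$$

$$S^\circ(x)=\sum_{i\le n}\epsilon_iK_x(X_i),\qquad G(x)=\sqrt n\,W(K_x).$$

The last three have variance $v(x)=nFK_x^2$. Let $T,T^P,T^G$ be the $\mu$-integrals of $|S|^p,|S^P|^p,|G|^p$. Thus $T=(nh^d)^pI_n(p)$. Put

$$T^*=(nh^d)^pI_{nn}^{(w)}(p),\quad T^\circ=\int|S^\circ|^pd\mu_n,\quad M=ET^P,\quad M^\circ=ET^\circ.$$

From now on, estimators refer to the law of $T$.

Choose $c_0\le1$ with $K\ge K(0)/2$ on $[-c_0,c_0]^d$, and define cells $Q_j=c_0h(j+[0,1)^d)$, $j\in\mathbb Z^d$. Write $k\sim j$ if $|k-j|_\infty\le R$, and put $Q_j^+=\bigcup_{k\sim j}Q_k$. The constant $R$ is chosen so that $Q_j\pm h\operatorname{supp}K\subset Q_j^+$. Set

$$a_j=F(Q_j^+),\quad\lambda_j=1+na_j,\quad\rho^{p+1}=\sum_ja_j^{p+2},\quad\lambda=n\rho,\quad s^2=\rho\lambda^p.$$

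Then $\sum a_j\le C$ and, for $x\in Q_j$,

$$cF(Q_j)\le\mu(Q_j)\le a_j,\qquad cnF(Q_j)\le v(x)\le Cna_j. \tag{4}$$

Since $F$ is nonatomic, $\max a_j\to0$ and $\rho\to0$. A fixed box of mass at least $1/2$ meets $O(h^{-d})$ cells, so Jensen's inequality gives

$$\rho\ge c_Fh^d,\qquad\lambda\to\infty,\qquad s^2\ge c_Fn^ph^{d(p+1)}. \tag{5}$$

If $F$ has a bounded density, then also $s^2\le C_Fn^ph^{d(p+1)}$. Hölder's inequality gives

$$\sum_ja_j^{1+\alpha}\lambda_j^\beta\le C\rho^\alpha\lambda^\beta\qquad(\alpha,\beta\ge0,\ \alpha+\beta\le p+1), \tag{6}$$

which will be used repeatedly. We also have

$$\mu\{x\in Q_j:v(x)\le y\}\le C(a_jy/n)^{1/2}. \tag{7}$$

In Case 1 this follows from (4). In Case 2 it holds because $\mu$ has density $h^{-d}FK_x\le h^{-d}(a_jv(x)/n)^{1/2}$ on $Q_j$. Summing (7) over the cells that meet a large fixed box, and using the Cauchy–Schwarz inequality, we get

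$$\mu\{v\le y_n\}\to0\quad\text{whenever }y_n=o(nh^d). \tag{8}$$

For a random field $\Gamma$, put $\|\Gamma\|_{(j)}^{2p}=\mu(Q_j)^{-1}\int_{Q_j}E|\Gamma|^{2p}d\mu$, ignoring cells with $\mu(Q_j)=0$. If $\|\Gamma\|_{(j)}$ and $\|\Gamma'\|_{(j)}$ are at most $C\lambda_j^{1/2}$, then Hölder's inequality yields

$$\Big\|\int_{Q_j}(|\Gamma|^p-|\Gamma'|^p)\,d\mu\Big\|_2\le Ca_j\lambda_j^{(p-1)/2}\|\Gamma-\Gamma'\|_{(j)}. \tag{9}$$

### Proof of Theorem 1

We begin with six lemmas. Put $z(u)=e^{iu}-1-iu$. Call a function $\phi$ *regular with parameter $v\ge0$* if

$$\phi(t)=\exp\{-vt^2\ell(t)\}\qquad(|t|\le t_0),$$

where $\ell$ is smooth, $\ell(0)=1/2$, $\operatorname{Re}\ell\ge1/4$, and $|\ell^{(k)}|\le A_k$ for all $k\ge0$. A random variable is regular if its characteristic function is. Products of regular functions are regular, and the parameters add.

The function $-z(u)/u^2$ equals $1/2$ at zero and has bounded derivatives of all orders. We can therefore fix $t_0\le1$ and $(A_k)$ so that the following are regular whenever $|b|,|\varphi|\le1\vee\|K\|_\infty$:

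- $b\epsilon_1$, $\epsilon_1\varphi(X_1)$ and $\varphi(X_1)-F\varphi$, with their variances as parameters;
- $\exp\{nFz(t\varphi)\}$, with parameter $nF\varphi^2$;
- $1+5z(bt)$, with parameter $5b^2$.

A regular variable $Y$ has mean zero and cumulants of order $O(v)$. Together with Esseen's concentration inequality (Petrov, 1975, Chapter III), this gives

$$\|Y\|_r\le C_r(1+v)^{1/2},\qquad\sup_yP\{|Y-y|\le1\}\le C\int_{-t_0}^{t_0}|\phi|\le C(1+v)^{-1/2}. \tag{10}$$

Let $t_1=t_0/2$. Fix an even smooth function $\chi$ that is supported in $(-t_0,t_0)$ and equals one on $[-t_1,t_1]$. Define the linear functional $\mathcal G(\phi)=\int|y|^p\varphi(y)\,dy$, where $\varphi$ is determined by $\int e^{ity}\varphi(y)\,dy=\chi(t)\phi(t)$. Also put

$$c_p=-\pi^{-1}\Gamma(p+1)\sin(p\pi/2),\qquad\Omega(t)=c_p(1-\chi(t))|t|^{-p-1}.$$

**Lemma 1** *Let $\phi$ be regular with parameter $v$.*

*(i) $|\mathcal G(\phi)-v^{p/2}E|Z|^p|\le C(1+v)^{p/2-1}$.*

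*(ii) If $\phi$ is the characteristic function of $Y$, then $E|Y|^p=\mathcal G(\phi)+\int\Omega\phi\,dt$, and the bound in (i) holds with $E|Y|^p$ in place of $\mathcal G(\phi)$.*

*(iii) For such $Y$ and every real $b$,*

$$\big|E|Y+b|^p-E|Y|^p\big|\le C(|b|+b^2)(1+v)^{p/2-1}+C|b|^p\mathbf I\{p>2\}.$$

*If $b^2\le u^2\gamma v$ with $\gamma\le1$, the right side is at most $C_u\{\gamma^{1/2}(1+v)^{(p-1)/2}+\gamma(1+v)^{p/2}\}$.*

*Proof.* For $|\alpha|\le1$, let $\varphi_\alpha$ have Fourier transform $\chi(\alpha t)\exp\{-t^2\ell(\alpha t)\}$. Each partial derivative of this expression in $(\alpha,t)$ is bounded by a constant times $e^{-t^2/8}$. Hence

$$\Psi(\alpha,\beta)=\int|y|^p\varphi_\alpha(y-\beta)\,dy$$

has second derivatives bounded by $C$ on $[-1,1]^2$. Since $\varphi_{-\alpha}(y)=\varphi_\alpha(-y)$, we have $\Psi(-\alpha,-\beta)=\Psi(\alpha,\beta)$, so the gradient of $\Psi$ vanishes at the origin. Also $\Psi(0,0)=E|Z|^p$. Therefore

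$$|\Psi(\alpha,0)-E|Z|^p|\le C\alpha^2,\qquad|\Psi(\alpha,\beta)-\Psi(\alpha,0)|\le C|\beta|(|\alpha|+|\beta|). \tag{11}$$

For $v\ge1$ we have $\mathcal G(\phi)=v^{p/2}\Psi(v^{-1/2},0)$. For $v<1$, $\mathcal G(\phi)$ is bounded. This proves (i).

Let $g$ be the convolution of $|y|^p$ with the inverse Fourier transform of $\chi$. Away from the origin, $|y|^p$ has Fourier transform $2\pi c_p|t|^{-p-1}$. Thus

$$r(y):=|y|^p-g(y)=\int\Omega(t)e^{ity}dt.$$

Since $Eg(Y)=\mathcal G(\phi)$, the identity in (ii) follows. The function $r$ is locally Lipschitz, and integration by parts gives $|r(y)|+|r'(y)|\le C(1+y^2)^{-1}$ almost everywhere. By (10),

$$|Er(Y)|\le C(1+v)^{-1/2},\qquad|Er(Y+b)-Er(Y)|\le C|b|(1+v)^{-1/2}.$$

As $p\ge1$, this completes (ii).

If $v\ge1$ and $b^2\le v$, then (iii) follows from the last bound, (11), and $Eg(Y+b)=v^{p/2}\Psi(v^{-1/2},bv^{-1/2})$. In the remaining cases it follows from the mean value bound $C|b|(\sqrt{1+v}+|b|)^{p-1}$. $\square$

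**Lemma 2** *Suppose that each $Y_j$ is a function of the triples $(i,X_i,\epsilon_i)$, $i\le m$, with $X_i\in Q_j^+$, and of auxiliary variables attached to the cells in $Q_j^+$. Suppose that the auxiliary variables are independent from cell to cell and independent of the triples. Then*

$$\operatorname{Var}\sum_j Y_j\le C\sum_j\operatorname{Var}Y_j.$$

*The same holds for any family in which $Y_j,Y_k$ are independent whenever $Q_j^+\cap Q_k^+=\emptyset$.*

*Proof.* Each $Q_j^+$ meets a bounded number of the others, which proves the second assertion.

For the first, let $Q_j^+$ and $Q_k^+$ be disjoint. Let $\varphi,\psi$ be functions of $(X_1,\epsilon_1)$ that are constant off $Q_j^+$ and off $Q_k^+$, respectively. We may take both constants to be zero. Then $\operatorname{Cov}(\varphi,\psi)=-E\varphi E\psi$. Moreover $(E\varphi)^2\le a_jE\varphi^2$, so $(E\varphi)^2\le2a_j\operatorname{Var}\varphi$, and similarly for $\psi$. The maximal correlation for one observation is thus at most $2\sqrt{a_ja_k}$.

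For independent pairs $(\xi_i,\xi_i')$, the maximal correlation between the vectors $(\xi_i)$ and $(\xi_i')$ is the largest of the individual maximal correlations (Witsenhausen, 1975). Hence $|\operatorname{Corr}(Y_j,Y_k)|\le2\sqrt{a_ja_k}$. The disjoint pairs therefore contribute at most $2(\sum\sqrt{a_j\operatorname{Var}Y_j})^2\le C\sum\operatorname{Var}Y_j$. $\square$

We next discretize the kernel. Fix $\delta\in(0,1)$. For each cell $Q_k$, apply ($\mathcal K$)(ii), after rescaling, to the average of the normalized restrictions of $\mu$ to the cells $Q_j$, $j\sim k$. This splits $Q_k$ into at most $k_\delta$ Borel sets $A$ such that

$$\int_{Q_j}|K_x(y)-K_x(y')|^{2p}\mu(dx)\le\delta^{2p}\mu(Q_j)\qquad(y,y'\in A,\ j\in\mathbb Z^d).$$

Discard the sets with $F(A)=0$. Let $\widetilde K_x$ equal, on each $A$, the $F$-average $\widetilde K_x(A)$ of $K_x$ over $A$. By Jensen's inequality,

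$$\big\|\{nF(K_\cdot-\widetilde K_\cdot)^2\}^{1/2}\big\|_{(j)}\le\delta(na_j)^{1/2}. \tag{12}$$

**Lemma 3** *Let $H_n$ be the distribution function of $(T^G-ET^G)/s$. Then $(H_n)$ is tight and*

$$\lim_{u\downarrow0}\limsup_{n}\sup_t\{H_n(t+u)-H_n(t)\}=0.$$

*Proof.* Lemma 2 and (6) give $\operatorname{Var}T^G\le Cs^2$, and hence tightness. Put

$$b_j=n^{p/2}a_j^{p/2+1}/s,\qquad\theta_j=\sum_kb_ke^{-\delta|j-k|_\infty},\qquad\Sigma=s\sum_j\theta_jb_j.$$

Since $\sum b_j^2=1$, we have $\sum\theta_j^2\le C_\delta$ and $s\le\Sigma<\infty$. Also $|\theta_k-\theta_j|\le C\delta\theta_j$ for $k\sim j$.

Let $\theta$ be the function equal to $\theta_j$ on $Q_j$. For $\tau>0$ define

$$G'(x)=\sqrt n\,W(\theta\widetilde K_x),\qquad T_\tau=\int|G+\tau G'|^pd\mu.$$

Passing from $G$ to $G+\tau G'$ multiplies each independent coordinate $W(A)$, $A\subset Q_j$, by $1+\tau\theta_j$. It leaves the independent remainder of $W$ unchanged. The Kullback–Leibler divergence of this change is at most $k_\delta\tau^2\sum\theta_j^2$. By Pinsker's inequality, the laws of $T_\tau$ and $T^G$ are within $C_\delta\tau$ in total variation.

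By convexity, $T_\tau\ge T^G+p\tau(D_1+D_2)$, where

$$D_1=\int\theta|G|^pd\mu,\qquad D_2=\int\operatorname{sgn}(G)|G|^{p-1}(G'-\theta G)\,d\mu.$$

By (12) and the slow variation of $\theta$, we have $\|G'-\theta_jG\|_{(j)}\le C\delta\theta_j(na_j)^{1/2}$. Hence $E|D_2|\le C\delta\Sigma$.

Next, $D_1=\int|G/\sqrt v|^pd\nu$ with $d\nu=\theta v^{p/2}d\mu$. By (4), the total mass of $\nu$ satisfies

$$|\nu|\ge cn^{p/2}\sum_j\theta_jF(Q_j)^{p/2+1}\ge c\Sigma.$$

The last step uses $a_j^{p/2+1}\le C\sum_{k\sim j}F(Q_k)^{p/2+1}$ and $\theta_j\le C\theta_k$ for $k\sim j$.

Let $\kappa=\delta^{1/(p+1)}$. If $D_1\le\kappa^p|\nu|/2$, then $|G|\le\kappa\sqrt v$ on a set carrying at least half of $\nu$. By Markov's inequality, this has probability at most $2P\{|Z|\le\kappa\}\le2\kappa$. Combining the bounds on $D_1$ and $D_2$ gives $P\{p(D_1+D_2)<c\kappa^ps\}\le C\kappa$. Consequently

$$P\{T^G\le t+c\kappa^p\tau s\}\le P\{T_\tau\le t+c\kappa^p\tau s\}+C_\delta\tau\le P\{T^G\le t\}+C\kappa+C_\delta\tau.$$

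Choose $\delta$ small and then $\tau$ small. $\square$

**Lemma 4** *Let $\Gamma$ be $S^P$, $S^\circ$ or $G$. There are i.i.d. standard normal variables $Z_A$ such that*

$$\widetilde G(x)=\sum_A\widetilde K_x(A)\sqrt{nF(A)}\,Z_A\quad\text{and}\quad\widetilde T=\int|\widetilde G|^pd\mu$$

*satisfy*

$$\limsup_n s^{-2}\operatorname{Var}\Big(\int|\Gamma|^pd\mu-\widetilde T\Big)\le C\delta^2.$$

*When $\Gamma=S^\circ$, the $Z_A$ are independent of the data.*

*Proof.* Write $\Gamma(x)=\Xi(K_x)$, where $\Xi$ is the compensated Poisson process, the weighted counting measure, or $\sqrt nW$. Let $Z_A$ be the normal quantile transform of $\Xi(A)$, randomized by an independent uniform variable attached to $A$. For $S^\circ$, take this transform conditionally on the data. Then $\Xi(A)$ is a sum of $N_A=nF_n(A)$ i.i.d. weights, and the $Z_A$ are conditionally i.i.d. standard normal.

Standardized Poisson variables and standardized sums of weights converge to $Z$ with all moments. Their quantile couplings therefore converge in $L_{2p}$. Since also $\|\sqrt{N_A}-\sqrt{nF(A)}\|_{2p}\le C$, in all three cases

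$$\|\Xi(A)-\sqrt{nF(A)}Z_A\|_{2p}\le(\delta/k_\delta)\sqrt{nF(A)}+C_\delta.$$

By (10) and (12), $\|\Xi(K_\cdot-\widetilde K_\cdot)\|_{(j)}\le C(1+\delta\lambda_j^{1/2})$. Hence $\|\Gamma-\widetilde G\|_{(j)}\le C\delta\lambda_j^{1/2}+C_\delta$. Lemma 2, (9) and (6) now bound the variance by

$$C\delta^2\sum a_j^2\lambda_j^p+C_\delta\sum a_j^2\lambda_j^{p-1}\le s^2(C\delta^2+C_\delta/\lambda).\qquad\square$$

**Lemma 5** *We have*

*(i) $T^P-T=o_p(s)$;*

*(ii) $\operatorname{Var}(T^\circ-\int|S^\circ|^pd\mu)=o(s^2)$;*

*(iii) $T^*-T^\circ=o_p(s)$.*

*Proof.* (i) Condition on $N=m$, where $|m-n|\le u\sqrt n$ and $u$ is fixed. Then $\|S^P-S\|_{(j)}\le C_u(1+\sqrt n\,a_j)$. By Lemma 2 and (9), the variance of $T^P-T$ is at most

$$C_u\sum a_j^2\lambda_j^{p-1}(1+a_j\lambda_j)\le C_us^2(\lambda^{-1}+\max a_j)=o(s^2).$$

For the mean, fix $x\in Q_j$. Write $S^P(x)=Y_m+b$ and $S(x)=Y_n$, where $Y_m=\sum_{i\le m}(K_x(X_i)-FK_x)$ and $b=(m-n)FK_x$. By Jensen's inequality, $E|Y_m|^p$ is nondecreasing in $m$ and $E|Y_m/m|^p$ is nonincreasing. Thus

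$$\big|E|Y_m|^p-E|Y_n|^p\big|\le C_un^{-1/2}\lambda_j^{p/2}.$$

Moreover $b^2\le4u^2a_j\operatorname{Var}Y_m$, so Lemma 1(iii) applies with $\gamma=a_j$. Integrating and using (6), we find that the mean of $T^P-T$ is at most $C_us(\lambda^{-1/2}+\rho^{1/2})=o(s)$ in absolute value. Since $(N-n)/\sqrt n$ is tight, (i) follows.

(ii) Let $\nu_i$ be the law of $X_i+hU$ given $X_i$, so that $\mu_n=n^{-1}\sum\nu_i$ and $E\nu_i=\mu$. The contribution of $Q_j$ is

$$Y_j=n^{-1}\sum_i\Delta_i,\qquad\Delta_i=\int_{Q_j}|S^\circ|^pd(\nu_i-\mu).$$

By (10), $E\Delta_1^2\le Ca_j\lambda_j^p$. Let $S''$ be $S^\circ$ without its first two terms. Uniformly for $x,x'\in Q_j$,

$$E\{|S^\circ(x)S^\circ(x')|^p\mid X_1,X_2\}=E|S''(x)S''(x')|^p+O(\lambda_j^{p-1/2}).$$

The first term on the right is nonrandom and contributes nothing to $E\Delta_1\Delta_2$. Hence $|E\Delta_1\Delta_2|\le Ca_j^2\lambda_j^{p-1/2}$. It follows that $\sum EY_j^2\le Cs^2\lambda^{-1/2}$, and Lemma 2 applies.

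(iii) Put $b(x)=-n^{-1/2}\sum_{i\le n}K_x(X_i)$ and

$$D(u)=\int(|S^\circ+ub|^p-|S^\circ|^p)\,d\mu_n.$$

Then $T^*-T^\circ=D(\sqrt n\bar\epsilon)$. The function $D$ is convex with $D(0)=0$, so $\sup_{|u'|\le u}|D(u')|\le|D(u)|\vee|D(-u)|$. It therefore suffices to prove $D(u)=o_p(s)$ for each fixed $u$.

Let $N_j=nF_n(Q_j^+)$. Then $\mu_n(Q_j)\le N_j/n$ and $E\{N_j(1+N_j)^\beta\}\le C_\beta na_j\lambda_j^\beta$ for $\beta\ge0$. Given the data and $x\in Q_j$, the variable $S^\circ(x)$ is regular with some parameter $\widehat v\le CN_j$, and $b(x)^2\le(N_j/n)\widehat v$. Lemma 1(iii) gives

$$E|E^*D(u)|\le C_u\sum a_j(n^{-1/2}\lambda_j^{p/2}+n^{-1}\lambda_j^{p/2+1})\le C_us(\lambda^{-1/2}+\rho^{1/2}).$$

The second assertion of Lemma 2, applied conditionally, gives

$$E\operatorname{Var}^*D(u)\le C_un^{-3}\sum E\{N_j^4(1+N_j)^{p-1}\}\le C_us^2\max_j\lambda_j/n=o(s^2).\qquad\square$$

**Lemma 6** *Under (1), ($\mathcal K$) and ($\mathcal M$),*

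$$\sup_t|P\{T\le M+st\}-H_n(t)|\to0,\qquad\sup_t|P^*\{T^*\le M^\circ+st\}-H_n(t)|\to^p0,$$

*and $E^*T^\circ-M^\circ=o_p(s)$. In particular, the weighted bootstrap is consistent at $F$ if and only if $M^\circ-M=o(s)$.*

*Proof.* By Lemmas 4 and 5(ii), each of $T^P-M$, $T^G-ET^G$ and $T^\circ-M^\circ$ is a copy of $\widetilde T-E\widetilde T$ plus a remainder of $L_2$ norm at most $(C\delta+o(1))s$. In the last case the copy is independent of the data. Taking conditional expectations and letting $\delta\to0$ gives the assertion about $E^*T^\circ$.

Now use Lemma 5(i) and (iii). Outside an event of probability at most $C\delta+o(1)$, the total remainders are at most $\sqrt\delta\,s$. By Markov's inequality, the conditional probability of this event exceeds $\sqrt\delta$ with probability at most $C\sqrt\delta+o(1)$. Letting $\delta\to0$ and using Lemma 3 proves both approximations.

Finally, $\sup_t|H_n(t+u_n)-H_n(t)|\to0$ if and only if $u_n\to0$. One direction uses the equicontinuity in Lemma 3, and the other uses tightness. $\square$

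**Proof of the Theorem**

Let $S'$ be $S^\circ$ without its first term. By symmetry in the observations, $M^\circ-M=\int\Delta_n\,dF$, where

$$\Delta_n(y)=E|\epsilon_1K(U)+S'(y+hU)|^p-E|S^P(y+hU)|^p.$$

The variable $S'(x)$ is regular with parameter $(1-1/n)v(x)$, and $v\le Cn$. Lemma 1(ii) and (iii), applied given $\epsilon_1$ and $U$, show that

$$\int|\Delta_n|\,dF\le C\int(1+v)^{p/2-1}d\mu. \tag{13}$$

If $p<2$, the right side tends to zero by (8), while (2) and (5) keep $s$ away from zero. If $p\ge2$, the right side is at most $C\lambda^{p/2-1}=Cs/(n\rho^{3/2})$. This is $o(s)$ when $n^2h^{3d}\to\infty$. Sufficiency now follows from Lemma 6.

For $p=2$ we have $M^\circ-M=EK^2(U)-M/n\to EK^2(U)>0$. For a bounded density, $s^2\le C_Fn^2h^{3d}$. This proves necessity for $p=2$.

Finally, let $p<2$ and suppose that (2) fails. For $k\ge1$, spread mass $2^{-k}$ uniformly over a cube $R_k$ of side $r_k\ge1$, the cubes being at mutual distances at least one. The resulting density is bounded by one. For large $n$, the number $D_k(n)=\int_{R_k}\Delta_n\,dF$ depends only on $k$, $n$ and $r_k$. For fixed $r_k$, it tends to zero as $n\to\infty$, by (13). For fixed $n$,

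$$2^kD_k(n)\to\kappa:=E|\epsilon_1|^pEK^p(U)>0\qquad\text{as }r_k\to\infty,$$

because $v\to0$ uniformly near $R_k$.

Given $r_1,\dots,r_{k-1}$, choose $n_k>n_{k-1}$ so that

$$\sum_{l<k}|D_l(n_k)|\le\kappa2^{-k-2}\quad\text{and}\quad n_k^ph_{n_k}^{d(p+1)}\le8^{-k}.$$

Then choose $r_k$ so that $D_k(n_l)\ge\kappa2^{-k-1}$ for all $l\le k$. At $n=n_k$ we obtain $M^\circ-M\ge\kappa2^{-k-2}$ and $s\le C8^{-k/2}$. By Lemma 6, the bootstrap is inconsistent. $\square$

### Proof of Theorem 2

The first lemma provides the shift, and the second is the key to the lower bound.

**Lemma 7** *Suppose that $p$ is an even integer or that (3) holds. There is a randomized statistic $\widehat M$ such that $\widehat M-M=o_p(s)$ for every nonatomic $F$.*

*Proof.* Take four consecutive blocks of observations whose lengths are independent Poisson$(n/5)$ variables. The blocks form independent Poisson processes $\eta_1,\dots,\eta_4$ with intensity $nF/5$. With probability tending to one they use only the first $n$ observations. On the complementary event the statistic may be set to zero, which does not affect the conclusion.

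Let $\phi_x(t)=\exp\{nFz(tK_x)\}$ be the characteristic function of $S^P(x)$. By Lemma 1(ii),

$$E|S^P(x)|^p=\mathcal G(\phi_x)+2\operatorname{Re}\int_{t_1}^\infty\Omega(t)\phi_x(t)\,dt.$$

We estimate the two terms separately.

*Step 1: low frequencies.* The function

$$\widehat\phi_x(t)=\prod_{y\in\eta_1}\{1+5z(tK_x(y))\}$$

has expectation $\phi_x(t)$. It is regular with parameter $\widehat v=5\eta_1(K_x^2)$. Its derivatives on $[-t_0,t_0]$ are bounded by polynomials in $\widehat v$, so $\widehat e_0(x)=\mathcal G(\widehat\phi_x)$ is unbiased for $\mathcal G(\phi_x)$. From $\|\widehat v-v\|_r\le C_r(1+v)^{1/2}$ we get $\|\sqrt{\widehat v}-\sqrt v\|_r\le C_r$. Lemma 1(i) then yields

$$\big\|\widehat e_0(x)-v(x)^{p/2}E|Z|^p\big\|_2\le C(1+v(x))^{(p-1)/2}. \tag{14}$$

If $p$ is even, then $\Omega=0$; put $\widehat e_1=0$ and go to Step 4.

*Step 2: high frequencies.* For $t\ge t_1$, write $\phi_x(t)=e^{-\alpha}e^{-it\beta}$, where

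$$\alpha=nF(1-\cos tK_x),\qquad\beta=nF(K_x-t^{-1}\sin tK_x).$$

Both integrands lie between $0$ and $C_0(1\wedge t^2K_x^2)$, with $C_0=2(1\vee\|K\|_\infty)$. Thus $0\le\alpha,\beta\le C_0V$, where

$$V=V(t)=nF(1\wedge t^2K_x^2)\ge cv(x).$$

Put $\Lambda=\log n$, $b=C_0\Lambda$ and $D=\lfloor\delta\Lambda\rfloor$. The small constant $\delta$ is fixed below.

We use the pointwise Jackson theorem (DeVore and Lorentz, 1993, Chapter 8). For every continuous $\varphi$ on $[-1,1]$ and $D\ge1$, some polynomial $q$ of degree at most $D$ satisfies

$$|\varphi(u)-q(u)|\le C\omega_2\big(\varphi,\ D^{-1}\sqrt{1-u^2}+D^{-2}\big).$$

Here $\omega_2$ is the second modulus of smoothness and $C$ is absolute. Apply the theorem to $e^{-ity}$ on $[0,b]$. Apply it also to $e^{-u^2}$ on $[-\sqrt b,\sqrt b]$, and take the even part. We obtain polynomials $q_t$ and $q_0$ of degree at most $D$ such that, on $[0,b]$,

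$$|q_t(y)-e^{-ity}|\le C_\delta\{1\wedge t^2(1+y)/\Lambda\},\qquad|q_0(y)-e^{-y}|\le C_\delta/\Lambda. \tag{15}$$

For large $n$, both are bounded on $[0,b]$ by an absolute constant. We may take $q_t$ piecewise constant in $t$. By Markov's inequality for the coefficients of a bounded polynomial, their $k$th coefficients are at most $C^Db^{-k}$ in modulus.

Let $0\le\varphi\le C_0$. The statistic $5^k\sum\varphi(y_1)\cdots\varphi(y_k)$, summed over ordered $k$-tuples of distinct points of $\eta_i$, is unbiased for $(nF\varphi)^k$. It lies between $0$ and $\{5\eta_i(\varphi)\}^k$, so its $L_2$ norm is at most $\{C(nF\varphi+k)\}^k$.

Substituting these statistics for the monomials gives unbiased estimates $\widehat q_0$ of $q_0(\alpha)$, based on $\eta_1$, and $\widehat q_t$ of $q_t(\beta)$, based on $\eta_2$. Each has $L_2$ norm at most $C_1^D(1+V/\Lambda)^D$, where $C_1\ge1$ does not depend on $\delta$. Define

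$$\widetilde\phi_x(t)=\widehat q_0\,\widehat q_t\,\mathbf I\{5\eta_3(1\wedge t^2K_x^2)\le\Lambda/2\},\qquad\widehat e_1(x)=2\operatorname{Re}\int_{t_1}^\infty\Omega(t)\widetilde\phi_x(t)\,dt.$$

If $V>\Lambda$, Chernoff's bound shows that the indicator equals one with probability at most $e^{-V/40}$. We can therefore fix $\delta$ so small that

$$\|\widetilde\phi_x(t)\|_2\le n^{-1/100}\quad(V>\Lambda),\qquad\|\widetilde\phi_x(t)\|_2\le n^{1/8}\quad(V\le\Lambda).$$

In particular,

$$\|\widehat e_1(x)\|_2\le C+Cn^{1/8}\mathbf I\{v(x)\le C\Lambda\}. \tag{16}$$

*Step 3: the bias.* If $V\le\Lambda$, the indicator vanishes with probability at most $2V/\Lambda$. Combining this with (15), and with the bound above when $V>\Lambda$, we get for all $t\ge t_1$

$$|E\widetilde\phi_x(t)-\phi_x(t)|\le Ce^{-\alpha(t)}\{1\wedge t^2(1+V(t))/\Lambda\}+C/\Lambda. \tag{17}$$

We also need the classical estimate

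$$\int_\tau^{2\tau}e^{-\alpha(t)}dt\le C\tau(1+V(\tau))^{-1/2}. \tag{18}$$

To verify it, assume that $V=V(\tau)\ge1$, and apply Jensen's inequality with the probability measure $nV^{-1}(1\wedge\tau^2K_x^2)\,dF$. It then suffices to bound

$$\int_\tau^{2\tau}\exp\{-V(1-\cos tk)/(1\wedge\tau^2k^2)\}\,dt$$

for each $k>0$. If $\tau k\le1$, this is at most $\tau e^{-cV}$. If $\tau k>1$, integrating over periods bounds it by $C\tau V^{-1/2}$. This proves (18).

Let $\tau_l=2^lt_1$ and $y_l=\tau_l(1+V(\tau_l))^{1/2}$. Then $y_{l+1}\ge2y_l$ and $y_0\ge c\sqrt{1+v(x)}$. On $[\tau_l,2\tau_l]$ we have $V(t)\le4V(\tau_l)$ and $|\Omega(t)|\le C\tau_l^{-2}$. By (17) and (18), the bias of $\widehat e_1(x)$ is at most

$$C\sum_{l\ge0}y_l^{-1}(1\wedge y_l^2/\Lambda)+C/\Lambda\le C\{\Lambda\vee v(x)\}^{-1/2}+C/\Lambda.$$

Condition (3) implies that $nh^d/\Lambda\to\infty$. By (8), the $\mu$-integral of this bound is $o(\Lambda^{-1/2})$. By (3) and (5), it is therefore $o(s)$.

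*Step 4: integration.* Put $\widehat e=\widehat e_0+\widehat e_1$ and

$$\widehat M=\frac5n\sum_{y\in\eta_4}E_U\,\widehat e(y+hU),$$

where $E_U$ averages over $U$ only. Then $E\widehat M=\int E\widehat e\,d\mu=M+o(s)$. Conditioning on $\widehat e$ and using the second assertion of Lemma 2,

$$\operatorname{Var}\widehat M\le\frac5n\int E\widehat e^2d\mu+C\sum_j\Big(\int_{Q_j}\sqrt{\operatorname{Var}\widehat e}\ d\mu\Big)^2.$$

By (14), (16), (6) and (7), this is at most $Cs^2/\lambda+Cn^{-3/4}\Lambda$. The second term is absent when $p$ is even, and it is $o(s^2)$ under (3). $\square$

**Lemma 8** *Let $p$ not be an even integer. Let $B$ be Binomial$(q,1/2)$ and, given $B$, let $Y$ be Poisson$(B/2)$. For $\alpha\in\{0,1\}$ there is a constant $C_\alpha\ne0$ such that, as $q\to\infty$,*

$$E\{(-1)^B(B/2)^\alpha|Y-B/2|^p\}\sim C_\alpha q^{\alpha-1/2}.$$

*Proof.* The expectation equals $\int|y|^p\sigma_\alpha(dy)$, where $\sigma_\alpha$ is the law of $Y-B/2$ weighted by $(-1)^B(B/2)^\alpha$. With $w=w(t)=e^{z(t)/2}$, the Fourier transforms of these signed measures are

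$$\widehat\sigma_0(t)=\Big(\frac{1-w}2\Big)^q,\qquad\widehat\sigma_1(t)=-\frac{qw}4\Big(\frac{1-w}2\Big)^{q-1}.$$

Since $|1-w|\le t^2/4$, all moments of $\sigma_\alpha$ of order at most $p$ vanish for large $q$. We use the representation (von Bahr, 1965)

$$|y|^p=c_p\int\Big\{\cos ty-\sum_{0\le 2k<p}\frac{(-1)^k(ty)^{2k}}{(2k)!}\Big\}|t|^{-p-1}dt.$$

It shows that the expectation equals $c_p\int\widehat\sigma_\alpha(t)|t|^{-p-1}dt$. The part $|t|\le1$ is exponentially small in $q$.

The function $w$ has period $4\pi$ and satisfies $|w|\le1$. It equals $-1$ exactly on $\mathcal T=2\pi(2\mathbb Z+1)$. For $t\in\mathcal T$,

$$\{1-w(t+u)\}/2=1-u^2/8+O(|u|^3).$$

Hence $|1-w(t)|/2\le\exp\{-c\operatorname{dist}(t,\mathcal T)^2\}$ for all $t$. Rescaling by $\sqrt q$ near each point of $\mathcal T$ and using dominated convergence, we obtain

$$\int\widehat\sigma_\alpha(t)|t|^{-p-1}dt\sim(q/4)^\alpha\sqrt{8\pi/q}\,\sum_{t\in\mathcal T}|t|^{-p-1}.$$

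Finally, $c_p\ne0$. $\square$

**Proof of the Theorem**

Under the conditions of Lemma 7, take

$$\widehat b_n=(nh^d)^{-p}(\widehat M-E^*T^\circ).$$

Lemmas 3, 6 and 7 show that the shifted bootstrap is universally consistent.

Now let $p$ not be even, and suppose that (3) fails. We construct a random density.

*The layers.* For a rapidly increasing sequence $(n_k)$, put

$$q_k=2\lceil6\log n_k\rceil,\qquad J_k=\lfloor2^{-k}n_k/q_k\rfloor.$$

Layer $k$ consists of $J_k$ pairs of cubes of side $\tau_kh_{n_k}$, where $\tau_k\le1$. The cubes of all layers, and one additional unit cube, are at mutual distances at least one.

Let $\zeta_1,\zeta_2,\dots$ be independent fair bits. Given these, let the variables $B_{ki}$, $i\le J_k$, be independent, each Binomial$(q_k,1/2)$ conditioned to have parity $\zeta_k$. The two cubes of the $i$th pair in layer $k$ receive masses $B_{ki}/(2n_k)$ and $(q_k-B_{ki})/(2n_k)$, spread uniformly. The unit cube receives the remaining mass, which is nonrandom.

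*Choice of $n_k$ and $\tau_k$.* Suppose that layers $1,\dots,k-1$ have been specified. On those layers and on the unit cube, the density is bounded by a constant $C_k$. Every cube in a layer $l\ge k$ will have mass at most $q_k/n_k$. Hence at $n=n_k$, for every realization,

$$s^2\le C\{C_k^{p+1}n^ph^{d(p+1)}+q_k^{p+1}/n\}.$$

Because (3) fails, we can choose $n_k$ so that $s^2\le8^{-k}/q_k$ and $q_k^{p+2}\le8^{-k}\sqrt{n_k}$. With $\gamma_k=2^{-k}q_k^{-1/2}$, we then have $s=o(\gamma_k)$.

At $n=n_k$, the quantity $M$ is a sum of contributions from the individual cubes. By ($\mathcal K$)(i), $E|K(U+y)-K(U)|^p\to0$ as $y\to0$. Thus, as $\tau_k\to0$, the contribution of a cube in layer $k$ with mass $\theta/n$ tends to

$$n^{-1}EK^p(U)\,\Theta(\theta),\qquad\Theta(\theta)=\theta\,E|\mathrm{Poisson}(\theta)-\theta|^p.$$

Choose $\tau_k$ so that the error is at most $n^{-2}$ for each of the finitely many possible values of $\theta$.

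*The two parities separate $M$.* Dropping the index $k$ from $n,q,J$, we have

$$M=A_k+n^{-1}EK^p(U)\sum_{i\le J}\{\Theta(B_{ki}/2)+\Theta((q-B_{ki})/2)\}+O(n^{-1}),$$

where $A_k$ depends only on the other layers. Given $\zeta_k$, the middle term has standard deviation at most $Cq^{p+1}/\sqrt n=o(\gamma_k)$. Denote its conditional mean by $m_k(\zeta_k)$. Since $q$ is even, $q-B_{ki}$ has the same conditional law as $B_{ki}$. By Lemma 8,

$$|m_k(0)-m_k(1)|=4Jn^{-1}EK^p(U)\,\big|E\{(-1)^B\Theta(B/2)\}\big|\ge c\gamma_k.$$

*The two parities are indistinguishable.* For every polynomial $P$ of degree less than $q$, we have $E\{(-1)^BP(B)\}=0$. So $P(B)$ has the same expectation under both parities. The likelihood of the sample is a product, over the pairs of layer $k$, of polynomials in $B_{ki}$, times a factor free of these variables. The degree of each polynomial is the number of observations in the pair.

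Given the other layers, the two mixture densities of the sample therefore agree on the event that every pair receives fewer than $q$ observations. Each pair receives a Binomial$(n,q/(2n))$ number of observations. By Chernoff's bound, the total variation distance between the two mixtures is at most $Je^{-q/6}\le1/n$.

*Conclusion.* Suppose that an estimator is consistent at every density, and let $\widehat m_k$ be its smallest median at $n=n_k$. For each realization of the density, Lemmas 3 and 6 give $\widehat m_k-M=O_p(s)=o_p(\gamma_k)$. By bounded convergence, the bound $o_p(\gamma_k)$ also holds under the joint law of the density and the sample. Thus

$$\widehat m_k-A_k-m_k(\zeta_k)=o_p(\gamma_k).$$

The sample and the other layers then determine $\zeta_k$ with probability tending to one. This contradicts the total variation bound. $\square$

### Proof of Theorem 3

Let $\|\varphi\|^p=h^{-d}\int|\varphi|^pdx$. Then $T'=\|S\|^p$ is a known multiple of $J_n(p)$. Put $M'=E\|S^P\|^p$. For $x\in Q_j$,

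$$E|S^P(x)|^p\le E|S^P(x)|+E|S^P(x)|^2\le Cna_j,$$

so $M'\le Cn$.

Adding one observation changes $\|S^P\|$ by at most $C$. Hence $\big|\|S^P\|-\|S\|\big|\le C|N-n|$. The Poincaré inequality for Poisson processes (Last and Penrose, 2018, Chapter 18) bounds the variance of a functional by the expected integral of its squared one-point increments. It gives $\operatorname{Var}\|S^P\|\le Cn$. Since $p<2$, it follows that $\|S\|=(M')^{1/p}+O_p(\sqrt n)$. Therefore, for every $F$,

$$T'=M'+O_p(n^{3/2-1/p}). \tag{19}$$

Use the random density from the preceding proof, now with $\gamma_k=2^{-k}n_kq_k^{-3/2}$. Since $3/2-1/p<1$, we can choose $n_k$ so that

$$n_k^{3/2-1/p}+q_k^p\sqrt{n_k}=o(\gamma_k).$$

As $\tau_k\to0$, the contribution to $M'$ of a cube in layer $k$ with mass $\theta/n$ tends to

$$E|\mathrm{Poisson}(\theta)-\theta|^p\int K^p.$$

Choose $\tau_k$ so that the errors are at most $n_k^{-2}$. Given $\zeta_k$, the contribution of layer $k$ then has standard deviation $o(\gamma_k)$. By Lemma 8 with $\alpha=0$, its two conditional means differ by at least $cJ_kq_k^{-1/2}\ge c\gamma_k$.

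By (19), the median of an estimator that is consistent at every density lies within $o_p(\gamma_k)$ of $M'$. It would again reveal $\zeta_k$, contradicting the total variation bound. $\square$

## Discussion

The thresholds have a simple explanation. For a bounded density, $T$ fluctuates on the scale $(n^ph^{d(p+1)})^{1/2}$. For $p<2$, sparsely sampled regions displace the bootstrap law by an amount that tends to zero, but may do so arbitrarily slowly. Polynomial approximation reduces this displacement to $o((\log n)^{-1/2})$. Lemma 8 shows that no further reduction is possible for all densities. Under Lebesgue measure, the sparse regions are not downweighted, and they can dominate the fluctuations at every bandwidth.

Several matters remain open. For $p>2$, we have not determined the exact threshold for the unshifted bootstrap. Our results are pointwise in $F$, give no rates, and do not cover data-driven bandwidths. The shift in Lemma 7 was designed to attain the threshold, and we have not studied its finite-sample performance.
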